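# Anchored penalized stochastic gradient methods: the oracle complexity of many expectation constraints at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz convex program with $m$ constraints over a bounded set can be solved to accuracy $\varepsilon$ with $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations of single functions when the evaluations are exact, and with $\tilde O(m\varepsilon^{-2})$ when they carry noise of constant size. We determine what happens in between. If the sample functions are convex, their subgradients have bounded second moments, and the constraint values have variance at most $\sigma^2$, then the dimension-free complexity is
$$m\sigma^2\varepsilon^{-2}+m\varepsilon^{-2/3}+\varepsilon^{-2}$$
up to logarithmic factors. The upper bound is attained by an anchored penalized stochastic gradient method, which needs no constraint qualification and computes only $\tilde O(\varepsilon^{-2})$ subgradients. We prove two refinements, together with lower bounds. If the noise is bounded by $B$ in $L^p$, $2\le p\le\infty$, then a variance bound at one optimal solution suffices, at an extra cost of $m(B/\varepsilon)^{p/(p-1)}$. Under uniform variance bounds and bounded Lagrange multipliers, a constraint with unknown slack $\Delta$ at the optimum is charged as if the accuracy were $\varepsilon+\Delta$. With exact evaluations and $\Delta\le1$, it costs only $\tilde O((\varepsilon+\Delta)^{-2/3})$.

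**Keywords:** Stochastic convex optimization, expectation constraints, stochastic approximation, oracle complexity, variance-dependent bounds.

## 1 Introduction

We study the stochastic program
$$\begin{array}{ll}\min\limits_{x\in\mathcal C} & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & g_i(x):=\mathbb E[G_i(x,\xi)]\le0,\quad i=1,\dots,m,\end{array}\tag{1.1}$$
where $\mathcal C\subset\mathbb R^n$ is compact and convex and the sample functions are convex in $x$. The number $m$ is large in models with stochastic dominance constraints, fairness requirements or many risk groups.

Two conventions hold throughout: (i) problem (1.1) is feasible, with optimal value $f^*$; (ii) an *oracle call* selects one of the $m+1$ functions and a point, draws a fresh sample, and returns the sampled value and, on request, a subgradient of the same sample function. An *$\varepsilon$-solution* is a point $x\in\mathcal C$ with $f(x)\le f^*+\varepsilon$ and $\max_i g_i(x)\le\varepsilon$. We ask how many calls are needed to find one. In this introduction the radius of $\mathcal C$ and the size of the subgradients are normalized to one.

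Stochastic approximation methods for (1.1), such as [5, 11, 20], take $O(\varepsilon^{-2})$ iterations and evaluate every constraint in each. Our starting point is the penalized stochastic gradient (PSG) method of Xiao [19], which keeps a running estimate of each constraint value. Two features of that work suggest that $m\varepsilon^{-2}$ calls are often too many. First, its analysis refreshes all $m$ estimates at each iteration, yet an unanalyzed variant that refreshes only the sampled ones is equally accurate in its experiments, and hundreds of times faster with 30,000 constraints. Second, the noise enters its recursions through the variance of the constraints *at an optimal solution*, which may be small.

The dependence on $m$ is understood at two extremes. For noise as large as the range of the functions, bandit-type primal-dual methods for group distributionally robust optimization use $\tilde O(m\varepsilon^{-2})$ calls, and this is optimal [10, 17, 21]. These bounds scale with the range and do not improve as the noise vanishes. For exact evaluations, constraint sampling was studied in [8, 16]. Carmon et al. [6] proved that $\Omega(m\varepsilon^{-2/3})$ calls are necessary to minimize a maximum of $m$ functions. They attained this dependence on $m$ by ball-oracle acceleration, and Asi et al. [2] reduced the total to $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$. The accelerated methods need values accurate to about $\varepsilon$. If the values have variance $\sigma^2$, averaging them to that accuracy multiplies the cost by $1+\sigma^2\varepsilon^{-2}$. The known lower bound for this noise level is only $m\sigma^2\varepsilon^{-2}$ [1, Theorem 9.4].

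We close this gap with an *anchored* PSG method. Each constraint has a weight, which changes only when that constraint is sampled. Rare sampling is reliable as long as no constraint is grossly violated. To ensure this, the iterate is kept within distance $\tau$ of an *anchor*, a point at which the constraints have been checked coarsely. When the iterate leaves this ball, *both* points are replaced by their midpoint. This lowers the sum of their squared distances to any solution by a multiple of $\tau^2$, so it happens only $\tilde O(\tau^{-2})$ times. The checks then cost about $m\tau^{-2}$ calls, while violations of size $\tau$ add about $m\tau/\varepsilon$ calls to the sampling. The choice $\tau=\varepsilon^{1/3}$ yields the exponent $2/3$ without acceleration and without accurate values.

Our contributions are the following. Firstly, if the constraint values have variance at most $\sigma^2$, the dimension-free complexity of (1.1) is
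$$\tilde\Theta\Big(\frac{m\sigma^2}{\varepsilon^2}+\frac{m}{\varepsilon^{2/3}}+\frac1{\varepsilon^2}\Big).\tag{1.2}$$
Thus the cost of the noise is added to the cost of the noiseless problem and does not multiply it. For $\sigma=\sqrt\varepsilon$ and $m\ge1/\varepsilon$, the bound is $m\varepsilon^{-1}$, whereas the approaches above give $m\varepsilon^{-2}$ and at best $m\varepsilon^{-5/3}$. Only $\tilde O(\varepsilon^{-2})$ of the calls request a subgradient.

Secondly, we determine when the variance at a solution is the relevant quantity. Suppose that the noise is everywhere bounded by $B\le1$ in $L^p$, where $2\le p\le\infty$, and that a bound $\sigma_*^2\le B^2$ on the variances at one optimal solution is given. Then the complexity is
$$\tilde\Theta\Big(\frac{m\sigma_*^2}{\varepsilon^2}+m\Big(\frac B\varepsilon\Big)^{p/(p-1)}+\frac{m}{\varepsilon^{2/3}}+\frac1{\varepsilon^2}\Big).\tag{1.3}$$

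Thirdly, for uniformly bounded variances and bounded multipliers, we show that (1.2) can be applied constraint by constraint. The accuracy $\varepsilon$ is replaced by $\varepsilon+\Delta_i$, where $\Delta_i$ is the unknown slack of constraint $i$ at an optimal solution. This improves on [2, 6] even without noise. Earlier gap-dependent bounds need a gap at every point [14], measure the gaps along the iterates [22], or exploit the opposite situation of many nearly active functions [9].

Several ingredients are borrowed. Sampling in proportion to multiplicative weights comes from bandit algorithms [3]. Our penalty is a linear continuation of a modified barrier of Polyak [15], and the reciprocal weights are betting processes in the sense of [18]. Reference points at geometrically spaced distances appear in a data structure of [7]. The midpoint rule and its use here are new to our knowledge.

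Section 2 collects elementary lemmas, and Section 3 analyzes the anchored method for systems of inequalities. Section 4 proves the upper bounds in (1.2) and (1.3), and Section 5 treats the slacks. Section 6 gives the lower bounds, for Euclidean balls of unrestricted dimension.

### 1.1 Notations

We write $[t]_+=\max(t,0)$. A norm $\|\cdot\|$ on $\mathbb R^n$ is fixed, with dual norm $\|\cdot\|_*$. A prime on a sample function denotes the subgradient returned by the oracle, which is assumed jointly measurable. For $p\in[2,\infty]$ we set $\nu=p/(p-1)$, with $\nu=1$ if $p=\infty$. The symbols $\tilde O$ and $\tilde\Omega$ hide absolute constants and fixed powers of logarithms of the problem parameters, including the inverse failure probability. They hide no dependence on $n$.

## 2 Preliminaries

Let $h$ be continuously differentiable and $1$-strongly convex on $\mathcal C$. Its Bregman distance and prox-mapping are
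$$V(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad \mathcal P_x(d)=\arg\min_{y\in\mathcal C}\{\langle d,y\rangle+V(x,y)\}.$$
We are given $x^0\in\mathcal C$ and $D>0$ with $V(x^0,u)\le D^2/2$ for all $u\in\mathcal C$. In particular $\|u-x^0\|\le D$.

**Lemma 2.1** ([12, Lemma 2.1]). *For $x,u\in\mathcal C$ and $d\in\mathbb R^n$,*
$$V(\mathcal P_x(d),u)\le V(x,u)-\langle d,x-u\rangle+\tfrac12\|d\|_*^2.$$

Define
$$\operatorname{mid}(x,a)=\arg\min_{y\in\mathcal C}\{V(x,y)+V(a,y)\}=\mathcal P_x\big(\tfrac12(\nabla h(x)-\nabla h(a))\big).$$
In the Euclidean case this is $(x+a)/2$.

**Lemma 2.2.** *If $y=\operatorname{mid}(x,a)$, then for all $u\in\mathcal C$,*
$$2V(y,u)\le V(x,u)+V(a,u)-\tfrac14\|x-a\|^2.$$

*Proof.* Add the identities
$$V(z,u)-V(y,u)-V(z,y)=\langle\nabla h(y)-\nabla h(z),u-y\rangle$$
for $z=x$ and $z=a$. The resulting right-hand side is nonnegative by the optimality of $y$. Moreover,
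$$V(x,y)+V(a,y)\ge\tfrac12\|x-y\|^2+\tfrac12\|a-y\|^2\ge\tfrac14\|x-a\|^2.\qquad\square$$

Our penalty function is
$$\varphi(t)=\begin{cases}1/(1-t),&t\le1/2,\\ 4t,&t>1/2.\end{cases}$$

**Lemma 2.3.** *The function $\varphi$ is positive, convex and differentiable, with $0<\varphi'\le4$. For all $t\in\mathbb R$,*
$$\varphi(t)\le1+t+3t^2,\qquad 1/\varphi(t)\le1-t+[t-\tfrac12]_+.$$

*Proof.* Both pieces have value $2$ and slope $4$ at $1/2$, which gives the first claims. For $t\le1/2$ we have $\varphi(t)=1+t+t^2/(1-t)$ and $1/\varphi(t)=1-t$. For $t>1/2$ use $3t^2-3t+1>0$ and $1/(4t)<1/2$. □

**Lemma 2.4.** *Let $e$ be a random variable and let $N\ge1$.*

*(i) If $\|e\|_{L^p}\le B$ with $p\in[2,\infty]$ and $N\ge4B^\nu$, then $\mathbb E[|e|-N]_+\le1/4$.*

*(ii) If $\mathbb E[|e|-N]_+\le1/4$, then the median of an odd number $b$ of independent copies of $e$ lies outside $[-2N,2N]$ with probability at most $\exp(-b/8)$.*

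*Proof.* Item (i) is clear for $p=\infty$. Otherwise use $[|e|-N]_+\le|e|^p/N^{p-1}$ and $N^{p-1}\ge4B^p$. In (ii), Markov's inequality gives $\mathbb P(|e|>2N)\le1/4$, and Hoeffding's inequality gives the claim. □

## 3 An anchored penalized stochastic subgradient method

This section treats a system of inequalities
$$q_j(x):=\mathbb E[Q_j(x,\xi)]\le0,\qquad j=1,\dots,J,$$
which we call *items*. They are scaled so that a violation of $1$ is acceptable. Each item has a *price* $\pi_j\in(0,1]$, and the method may give up a set of items of total price less than $1$. Prices below $1$ are needed only in Section 5.

We take $D=1$ in this section. This is achieved by dividing the norm by $D$ and $h$ by $D^2$, which multiplies dual norms by $D$.

### 3.1 Assumptions, algorithm and auxiliary lemmas

**Assumption 1.** *For each item, numbers $\ell_j\ge1$ and $n_j$ are given such that, for all $x\in\mathcal C$:*

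(A.1) *$Q_j(\cdot,\xi)$ is convex and $\mathbb E\|Q_j'(x,\xi)\|_*^2\le\ell_j^2$.*

(A.2) *$\mathbb E[\,|Q_j(x,\xi)-q_j(x)|-n_j]_+\le1/4$ and $n_j\ge4^{r(j)}$, where $r(j):=\lceil\log_8\ell_j\rceil$.*

We call $r(j)$ the *level* of item $j$. By (A.1), $q_j$ is $8^{r(j)}$-Lipschitz. Put $\ell=\max_j\ell_j$ and $R=\max_jr(j)$.

The method receives a budget $S\ge\ell^2+\sum_jn_j$ and a number $0<\omega\le1/(32J)$. Its parameters are
$$\Lambda=2\log\frac1\omega,\quad\alpha=16(R+2),\quad\beta=\frac{\ell^2}S,\quad T=\lceil2^{12}\alpha\Lambda^2S\rceil,\quad\eta=\frac{2\Lambda}T,\tag{3.1}$$
and $b$ is the least odd integer with $b\ge8\log(5\alpha S/\omega)$.

---

**Algorithm 1: Anchored penalized stochastic subgradient method**

**Initialization.** Set $x=a_0=\dots=a_R=x^0$ and mark every anchor $a_r$ unchecked. Set $w_j=\omega$ for all $j$, $M=0$ and $k=0$. Item $j$ is *live* if $w_j<1$ and *retired* otherwise. Write $\lambda_j=\pi_jw_j$ and $W=\sum_{j=1}^J\lambda_j$.

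**While** $k<T$, perform the first applicable operation among (a), (b) and (c). After each operation, stop with *failure* if $W\ge1$ or $M\ge4\alpha$.

**(a) Check.** If some $a_r$ is unchecked, compute for each item $j$ of level $r$ the median of $b$ samples of $Q_j(a_r,\xi)$. If each median is at most $5n_j$, mark $a_r$ checked. Otherwise choose an offending $j$ and *repair* the anchor with a fresh sample:
$$a_r\leftarrow\mathcal P_{a_r}\big(16^{-r}Q_j'(a_r,\xi)\big),\qquad M\leftarrow M+4^{-r}.$$

**(b) Merge.** If $\|x-a_r\|>2^{-r}$ for some $r$, replace both $x$ and $a_r$ by $\operatorname{mid}(x,a_r)$, mark $a_r$ unchecked, and set $M\leftarrow M+4^{-r}$.

**(c) Penalized step.** Set $k\leftarrow k+1$ and $x^k=x$. For each live item put
$$\mu_j=\max\{\lambda_j,\,18\eta n_j\},\qquad\theta_j=\eta/\mu_j,$$
and draw an independent uniform $U_j\in[0,1]$. For each live item with $U_j\le\mu_j$, draw a fresh sample $\xi_j$ and let $z_j=\theta_jQ_j(x^k,\xi_j)$. Compute
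$$d=\frac\eta\beta\sum_{j\text{ live}:\ U_j\le\beta\lambda_j}\varphi'(z_j)\,Q_j'(x^k,\xi_j),\qquad x\leftarrow\mathcal P_{x^k}(\alpha d).$$
Then set $w_j\leftarrow w_j\varphi(z_j)$ for the sampled items.

**Return** $\hat x=\frac1T\sum_{k=1}^Tx^k$ and the set $\mathcal R$ of retired items.

---

By (3.1), $18\eta S<1$. Hence $\beta\lambda_j\le\mu_j\le1$ for live items, and $\sum_j\mu_j\le2$. A penalized step therefore samples at most two items on average and leaves all other weights unchanged.

Call a median *accurate* if it is within $2n_j$ of $q_j(a_r)$.

**Lemma 3.1.** *Under Assumption 1, the number of operations in a run is bounded by a deterministic constant, and the following hold.*

*(i) With probability at least $1-\omega$, all medians are accurate.*

*(ii) As long as all medians have been accurate, each repair uses an item with $q_j(a_r)>3n_j$, and each penalized step satisfies $q_j(x^k)\le8n_j$ for all $j$.*

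*(iii) The expected number of calls is $\tilde O(S)$. The expected number of subgradients and nontrivial prox-mappings is $\tilde O(\ell^2)$.*

*Proof.* Let $N_r$ be the number of repairs and merges of anchor $r$, and let $J_r$ be the number of items of level $r$. The stopping rule gives $\sum_r4^{-r}N_r\le4\alpha+1$. Anchor $r$ is checked at most $N_r+1$ times, so the number of operations is bounded. Since $4^rJ_r\le S$ and $J\le S$, the number of medians is at most
$$\sum_r(N_r+1)J_r\le(4\alpha+2)S\le5\alpha S.$$
Item (i) follows from Lemma 2.4(ii), applied conditionally to each median, and a union bound.

The claim about repairs in (ii) is immediate. At a penalized step, all anchors are checked and $\|x^k-a_r\|\le2^{-r}$. For $r=r(j)$ this gives $q_j(x^k)\le7n_j+8^r2^{-r}\le8n_j$.

For (iii), the medians use at most $5\alpha Sb$ calls. The penalized steps use on average at most $2T$ calls, of which at most $\beta T=\tilde O(\ell^2)$ request a subgradient. A step without a subgradient does not move $x$. Finally, there are at most $(4\alpha+1)4^R=\tilde O(\ell^{2/3})$ repairs and merges. □

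### 3.2 Accuracy of the output

A weight that remains small certifies that its inequality nearly holds on average. This does not require the system to be solvable.

**Lemma 3.2.** *Under Assumption 1, outside an event of probability $(J+1)\omega$, any returned pair satisfies*
$$\sum_{j\in\mathcal R}\pi_j<1,\qquad q_j(\hat x)\le1\quad\text{for all }j\notin\mathcal R.\tag{3.2}$$

*Proof.* On return, $\sum_{j\in\mathcal R}\pi_j\le W<1$.

Consider a penalized step at which $j$ is live and all earlier medians were accurate. Expectations below are conditional on the past. Put $e=Q_j(x^k,\xi)-q_j(x^k)$. Since $\theta_j\le1/(18n_j)$ and $q_j(x^k)\le8n_j$,
$$\mathbb E\big[\theta_jQ_j(x^k,\xi)-\tfrac12\big]_+\le\theta_j\,\mathbb E[e-n_j]_+\le\theta_j/4.$$
The item is sampled with probability $\mu_j$, and $\mu_j\theta_j=\eta$. By Lemma 2.3, its new weight $w_j^+$ satisfies
$$\mathbb E[w_j/w_j^+]\le1-\eta\big(q_j(x^k)-\tfrac14\big)\le\exp\big(-\eta(q_j(x^k)-\tfrac14)\big).$$
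Consequently the process
$$X_j=\frac\omega{w_j}\exp\Big(\eta\sum_{s\le k}\big(q_j(x^s)-\tfrac14\big)\Big),$$
frozen when $j$ retires or a median is inaccurate, is a nonnegative supermartingale starting at $1$. Its final value is at least $1/\omega$ with probability at most $\omega$.

Exclude these $J$ events and the event of an inaccurate median. If $j\notin\mathcal R$, then $w_j<1$ at the end, so
$$\eta\sum_{k=1}^T\big(q_j(x^k)-\tfrac14\big)\le2\log(1/\omega)=\Lambda.$$
Since $\eta T=2\Lambda$, convexity gives $q_j(\hat x)\le3/4$. □

### 3.3 Probability of success

We call $u\in\mathcal C$ a *witness* if
$$\max_jq_j(u)\le2,\qquad\sum_j\pi_j[q_j(u)]_+\le\frac1{64\Lambda},\qquad\sum_j\operatorname{Var}Q_j(u,\xi)\le S.\tag{3.3}$$
The variances are taken only at $u$.

**Lemma 3.3.** *Under Assumption 1, if a witness exists, then Algorithm 1 fails with probability at most $1/4$.*

*Proof.* Fix a witness $u$ and consider the nonnegative potential
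$$Z=W+\frac1\alpha\Big(V(x,u)+\sum_{r=0}^RV(a_r,u)+\frac M4\Big).$$
Freeze it as soon as a median is inaccurate, before any resulting repair. Initially
$$Z\le J\omega+\frac{R+2}{2\alpha}\le\frac1{16}.$$
Computing medians does not change $Z$. We examine the other operations, conditionally on the past.

*Merge.* By Lemma 2.2, the sum of the Bregman distances falls by at least $4^{-r}/4$. This offsets the increase of $M/4$.

*Repair.* Lemma 3.1(ii) gives $q_j(a_r)-q_j(u)\ge3n_j-2\ge4^r$. By Lemma 2.1, the expected change of $V(a_r,u)$ is at most
$$-16^{-r}4^r+\tfrac12\,16^{-2r}64^r=-\tfrac12\,4^{-r}.$$
So $Z$ does not increase in expectation.

*Penalized step.* For a live item put $c_j=[q_j(u)]_+\le2$ and $v_j=\operatorname{Var}Q_j(u,\xi)$. The function $y\mapsto\varphi(\theta_jQ_j(y,\xi_j))$ is convex, so
$$\varphi(z_j)\le\varphi(\theta_jQ_j(u,\xi_j))+\theta_j\varphi'(z_j)\langle Q_j'(x^k,\xi_j),x^k-u\rangle.\tag{3.4}$$
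Since $Q_j(u,\xi)\le c_j+(Q_j(u,\xi)-q_j(u))$, Lemma 2.3 gives
$$\mathbb E\,\varphi(\theta_jQ_j(u,\xi))\le1+\theta_jc_j+3\theta_j^2(4+v_j).\tag{3.5}$$

With sums over the live items, we have
$$\mathbb E[W^+-W]=\sum_j\mu_j\lambda_j\,\mathbb E[\varphi(z_j)-1],\qquad\mathbb E\,d=\eta\sum_j\lambda_j\,\mathbb E[\varphi'(z_j)Q_j'(x^k,\xi_j)].$$
Insert (3.4) and (3.5), and use $\mu_j\theta_j=\eta$, $\lambda_j\le\mu_j$ and $\lambda_j\le\pi_j$. Together with (3.3) and $J\le S$, this yields
$$\begin{aligned}\mathbb E[W^+-W]&\le\eta\sum_j\pi_jc_j+3\eta^2\sum_j(4+v_j)+\langle\mathbb E\,d,x^k-u\rangle\\&\le\frac\eta{64\Lambda}+15\eta^2S+\langle\mathbb E\,d,x^k-u\rangle.\end{aligned}\tag{3.6}$$

Let $Y$ be the number of summands in $d$. It is a sum of independent Bernoulli variables with total mean at most $\beta\le1$, so $\mathbb EY^2\le2\beta$. Conditioning on the $U_j$ and using Minkowski's inequality and $\varphi'\le4$, we get
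$$\mathbb E\|d\|_*^2\le\frac{16\eta^2\ell^2}{\beta^2}\,\mathbb EY^2\le32\eta^2S.$$
Lemma 2.1 now gives
$$\frac1\alpha\,\mathbb E[V(x^+,u)-V(x^k,u)]\le-\langle\mathbb E\,d,x^k-u\rangle+16\alpha\eta^2S.\tag{3.7}$$
The inner products in (3.6) and (3.7) cancel. Hence a penalized step increases $Z$ by at most $\eta/(64\Lambda)+17\alpha\eta^2S$ in expectation.

The run has bounded length and at most $T$ penalized steps. Therefore
$$\mathbb EZ_{\rm final}\le\frac1{16}+\frac1{32}+\frac{68\alpha\Lambda^2S}T\le\frac18.$$
If the run fails and all medians are accurate, then $Z_{\rm final}\ge1$. By Markov's inequality and Lemma 3.1(i), failure has probability at most $1/8+\omega\le1/4$. □

For $\delta'\in(0,1)$, put $\kappa=\lceil\log_4(2/\delta')\rceil$ and $\omega=\delta'/(32J\kappa)$. Let SOLVE denote the procedure that runs Algorithm 1 independently up to $\kappa$ times. It returns the first output obtained, and fails if there is none. Lemmas 3.1–3.3 and a union bound give the following result.

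**Theorem 3.4.** *Under Assumption 1, SOLVE makes $\tilde O(S)$ calls and computes $\tilde O(\ell^2)$ subgradients and prox-mappings in expectation. With probability at least $1-\delta'$, both of the following hold:*

*(i) any returned pair satisfies (3.2), so that no item of price $1$ is retired;*

*(ii) if a witness exists, a pair is returned.*

We say that an execution of SOLVE is *good* if (i) and (ii) hold.

## 4 Complexity at every noise level

We return to problem (1.1), with general $D$. From now on, $0<\varepsilon\le LD$ and $0<\delta<1$.

### 4.1 Assumptions and algorithm

**Assumption 2.** *The constants below are known.*

(B.1) *$F(\cdot,\xi)$ and all $G_i(\cdot,\xi)$ are convex, and $F(x^0,\xi)=0$. For all $x\in\mathcal C$, $\mathbb E\|F'(x,\xi)\|_*^2\le L^2$ and $\mathbb E\|G_i'(x,\xi)\|_*^2\le L^2$.*

(B.2) *For some $p\in[2,\infty]$, $\|G_i(x,\xi)-g_i(x)\|_{L^p}\le B_i$ for all $i$ and $x\in\mathcal C$.*

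The normalization of $F$ is obtained by subtracting $F(x^0,\xi)$, which costs a second evaluation on the same sample. Integrating $F'$ along the segment from $x^0$ to $x$ and applying Jensen's inequality gives $\mathbb EF(x,\xi)^2\le L^2D^2$. In particular $|f|\le LD$.

Our constraint items have the form $(G_i-c)/t$, with $c\in\mathbb R$ and $t>0$. By Lemma 2.4(i), after rescaling to $D=1$ such an item satisfies Assumption 1 with
$$\ell_j=\max\Big\{1,\frac{LD}t\Big\},\qquad n_j=4^{r(j)}+4\Big(\frac{B_i}t\Big)^\nu=O\Big(1+\Big(\frac{LD}t\Big)^{2/3}+\Big(\frac{B_i}t\Big)^\nu\Big).\tag{4.1}$$
For an objective item $(F-v)/t$ we use (4.1) with $(LD/t)^2$ in place of $(B_i/t)^\nu$. Its variance is then at most $n_j$ at every point.

---

**Algorithm 2: Level search**

**Input.** A list of constraint items of price $1$, a tolerance $\gamma>0$ and a budget $S$.

To *test* a level $v$, run SOLVE on the list together with the item $(F-v)/\gamma$ of price $1$.

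1. Set $\underline v=-LD$ and $\overline v=LD$. Test $\overline v$. If the test fails, return $(x^0,\overline v)$.
2. While $\overline v-\underline v>\gamma$, test the midpoint. It replaces $\overline v$ if SOLVE returns a point, and replaces $\underline v$ otherwise.
3. Return $(z,\overline v)$, where $z$ is the point obtained at level $\overline v$.

---

**Lemma 4.1.** *Suppose that all executions of SOLVE in Algorithm 2 are good. Let $v^\circ\in[-LD,LD]$ be such that a witness exists at every level $v\ge v^\circ$. Then the output $(z,v)$ satisfies $v\le v^\circ+\gamma$ and $f(z)\le v+\gamma$, and $q_j(z)\le1$ for all items in the list.*

*Proof.* A test can fail only below $v^\circ$. So the first test succeeds, and $\underline v\le v^\circ$ throughout. The remaining claims follow from Theorem 3.4(i). □

### 4.2 The complexity bound

**Theorem 4.2.** *Let Assumption 2 hold, and let $\mathcal V$ be a given number with $\sum_i\operatorname{Var}G_i(x^*,\xi)\le\mathcal V$ for some optimal solution $x^*$. Then Algorithm 2, applied to the items $G_i/\varepsilon$ with $\gamma=\varepsilon/2$ and a suitable budget, returns an $\varepsilon$-solution with probability at least $1-\delta$. Its expected number of oracle calls is*
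$$\tilde O\Big(\frac{\mathcal V}{\varepsilon^2}+\sum_{i=1}^m\Big(\frac{B_i}\varepsilon\Big)^\nu+m\Big(\frac{LD}\varepsilon\Big)^{2/3}+\frac{L^2D^2}{\varepsilon^2}\Big).\tag{4.2}$$
*Its expected number of subgradients and prox-mappings is $\tilde O(L^2D^2/\varepsilon^2)$.*

*Proof.* Take $S=\ell^2+\sum_jn_j+\mathcal V/\varepsilon^2$, where the sum includes the objective item and $\ell=2LD/\varepsilon$. By (4.1), $S$ has the order displayed in (4.2).

At any level $v\ge f^*$, every item has nonpositive mean at $x^*$, and the variances at $x^*$ sum to at most $S$. So $x^*$ is a witness.

There are $O(\log(2LD/\varepsilon))$ tests. Choose $\delta'$ so that all of them are good with probability at least $1-\delta$. Lemma 4.1 with $v^\circ=f^*$ then gives $f(z)\le f^*+2\gamma$ and $g_i(z)\le\varepsilon$ for all $i$. The costs follow from Theorem 3.4. □

Taking $p=2$, $B_i=\sigma$ and $\mathcal V=m\sigma^2$ gives the upper bound in (1.2).

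**Corollary 4.3.** *Let (B.1) hold, and let a bound $\operatorname{Var}G_i(x,\xi)\le\sigma^2$ be given for all $i$ and $x$. Then an $\varepsilon$-solution can be found with probability at least $1-\delta$ and an expected number of calls*
$$\tilde O\Big(\frac{m\sigma^2+L^2D^2}{\varepsilon^2}+m\Big(\frac{LD}\varepsilon\Big)^{2/3}\Big).$$

We give two examples in which $\mathcal V$ can be small. The stochastic dominance constraints in [19, Section 6.4] are $G_i=[y_i-\xi^Tx]_+-[y_i-Y]_+$, where $Y$ is a benchmark return. Since $|G_i|\le|\xi^Tx-Y|$, their variances at $x^*$ are bounded by the mean squared tracking error of the optimal portfolio.

Next, consider minimizing the largest of $m$ group risks, for a convex loss with values in $[0,1]$ and $L=D=1$. Suppose that the optimal risk is known to be at most $\bar v$. The epigraph formulation satisfies Assumption 2 with $p=\infty$ and $B_i=1$, and we may take $\mathcal V=m\bar v$. The cost is $\tilde O((m\bar v+1)\varepsilon^{-2}+m\varepsilon^{-1})$. This interpolates between the bound of [10, 17, 21] and the $m/\varepsilon$ dependence familiar from realizable collaborative learning [4].

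## 5 A method that adapts to the slacks

In this section $p=2$, and we write $\sigma_i=B_i$. Define
$$\psi_i(t)=\frac{\sigma_i^2}{t^2}+\Big(\frac{LD}t\Big)^{2/3},\qquad\Psi(t_1,\dots,t_m)=\sum_i\psi_i(t_i).$$
These functions are decreasing and satisfy
$$\psi_i(ct)\le c^{-2/3}\psi_i(t)\quad(c\ge1),\qquad\psi_i(ct)\le c^{-2}\psi_i(t)\quad(0<c\le1).\tag{5.1}$$

Let $x_\varepsilon$ minimize $f$ over $\{x\in\mathcal C:\max_ig_i(x)\le\varepsilon\}$, and put
$$\rho=(f^*-f(x_\varepsilon))/\varepsilon\ge0.$$
If (1.1) has a Lagrange multiplier vector, then $\rho$ is at most its $\ell_1$-norm.

### 5.1 Algorithm

The method follows a path of relaxed problems, in the manner of an interior-point method. It maintains a certified margin $s_i$ for each constraint and treats that constraint only to an accuracy proportional to its margin. A predictor step makes progress at the expense of the margins. A corrector step tries to enlarge them again.

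Set $\gamma=\varepsilon/16$, $\varepsilon_0=LD+\max_i\sigma_i$ and $\varepsilon_{k+1}=\max\{\varepsilon,\frac34\varepsilon_k\}$. Let $K_1$ be the first index with $\varepsilon_{K_1}=\varepsilon$, and let $K=K_1+\lceil\log_2(4LD/\varepsilon)\rceil$. In stage $k$ we use the items
$$I_i(t)=\frac{G_i-\varepsilon_{k+1}+2t}t.$$
The mean of $I_i(t)$ is at most $0$ when $g_i\le\varepsilon_{k+1}-2t$, and is at most $1$ exactly when $g_i\le\varepsilon_{k+1}-t$.

Every execution of SOLVE uses $S=\ell^2+\sum_jn_j$. By (4.1), the variance condition in (3.3) then holds at every point.

---

**Algorithm 3: Slack-adaptive anchored method**

**Initialization.** Set $y^0=x^0$ and $s_i^0=0$ for all $i$.

**For** $k=0,\dots,K-1$:

1. Set $t_i^k=s_i^k/4+\varepsilon_k/8$.
2. *Predictor.* Run Algorithm 2 on the items $I_i(t_i^k)$ to obtain $(z,v)$. If $k<K_1$, omit its step 2, so that $v=LD$.
3. *Corrector.* Run SOLVE on the following items:
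   - $(F-v-2\gamma)/\gamma$ and all $I_i(t_i^k/4)$, with price $1$;
   - all $I_i(16t_i^k)$, with prices $\pi_i=\min\{1,\,512\,\psi_i(t_i^k)/\Psi(t^k)\}$.
4. If the corrector fails, set $y^{k+1}=z$ and $s^{k+1}=t^k$. Otherwise let $y^{k+1}$ be its output. In that case set $s_i^{k+1}=t_i^k/4$ if $I_i(16t_i^k)$ was retired, and $s_i^{k+1}=16t_i^k$ if it was not.

**Return** $y^K$.

---

### 5.2 Convergence and complexity

**Lemma 5.1.** *If all executions of SOLVE are good, then $g_i(y^k)\le\varepsilon_k-s_i^k$ for all $i$ and $k$, and $y^K$ is an $\varepsilon$-solution. Moreover, each predictor output satisfies*
$$g_i(z)\le\varepsilon_{k+1}-t_i^k,\qquad f(z)\le v+\gamma.\tag{5.2}$$

*Proof.* Let $x^*$ be optimal. The invariant holds for $k=0$ because $g_i(x^0)\le LD\le\varepsilon_0$. If it holds for $k$, then
$$g_i\big(\tfrac12(y^k+x^*)\big)\le\tfrac12(\varepsilon_k-s_i^k)=\tfrac34\varepsilon_k-2t_i^k\le\varepsilon_{k+1}-2t_i^k.$$
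So this midpoint is a witness for the predictor at every level $v\ge v^\circ:=(f(y^k)+f^*)/2$. This gives (5.2). The invariant for $k+1$ follows from (5.2) if the corrector fails, and from Theorem 3.4(i) otherwise.

In both cases $f(y^{k+1})\le v+3\gamma$. For $k\ge K_1$, Lemma 4.1 gives $v\le v^\circ+\gamma$, and hence
$$f(y^{k+1})-f^*\le\tfrac12(f(y^k)-f^*)+4\gamma.$$
It follows that $f(y^K)-f^*\le2LD\cdot2^{-(K-K_1)}+8\gamma\le\varepsilon$. Also $g_i(y^K)\le\varepsilon_K=\varepsilon$. □

**Theorem 5.2.** *Let Assumption 2 hold with $p=2$. Let $x^*$ be any optimal solution, and put $\Delta_i=-g_i(x^*)$ and*
$$H=\sum_{i=1}^m\psi_i\Big(\frac{\varepsilon+\Delta_i}{1+\rho}\Big).$$
*Without knowing $\rho$ or the $\Delta_i$, Algorithm 3 returns an $\varepsilon$-solution with probability at least $1-\delta$. Its expected number of calls is $\tilde O(m+H+L^2D^2/\varepsilon^2)$, and its expected number of subgradients is $\tilde O(L^2D^2/\varepsilon^2)$.*

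*Proof.* There are $\tilde O(1)$ executions of SOLVE. Choose $\delta'$ so that all are good except with probability $\min\{\delta,(\varepsilon/\varepsilon_0)^2\}$. Correctness follows from Lemma 5.1.

We always have $t_i^k\ge\varepsilon/8$. By (4.1), each execution in stage $k$ therefore has $\ell\le32LD/\varepsilon$ and
$$S=O\big(m+\Psi(t^k)+L^2D^2/\varepsilon^2\big).$$
Also $\Psi(t^k)=O(m\varepsilon_0^2/\varepsilon^2)$ always, so the exceptional event contributes $O(m)$ to $\mathbb E\Psi(t^k)$. It remains to show that $\Psi(t^k)=\tilde O(m+H)$ when all executions are good. Initially $\Psi(t^0)\le68m$.

*Suppose that the corrector of stage $k$ returns a point.* The retired items have total price below $1$, so their indices contribute less than $\Psi(t^k)/512$ to $\Psi(t^k)$. For these indices $t_i^{k+1}\ge t_i^k/16$, and for the others $t_i^{k+1}\ge4t_i^k$. By (5.1),
$$\Psi(t^{k+1})\le\big(4^{-2/3}+\tfrac12\big)\Psi(t^k)\le\Psi(t^k).$$

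*Suppose that it fails.* Put $a=1/(8(1+\rho))$ and $u=(1-a)x_\varepsilon+ax^*$. By convexity,
$$f(u)\le f(x_\varepsilon)+2\gamma,\qquad g_i(u)\le\varepsilon-d_i,\quad\text{where }d_i:=a(\varepsilon+\Delta_i).$$
Consider $z'=(z+u)/2$. If $k<K_1$, then $f(z')\le LD=v$. If $k\ge K_1$, then $\max_ig_i(z)\le\varepsilon$, so $f(x_\varepsilon)\le f(z)$ and $f(z')\le f(z)+\gamma\le v+2\gamma$. In both cases (5.2) gives
$$g_i(z')\le\varepsilon_{k+1}-\tfrac12(t_i^k+d_i).$$

Thus the objective item and all items $I_i(t_i^k/4)$ have nonpositive mean at $z'$. The item $I_i(16t_i^k)$ has mean at most $2$ there. Its mean is nonpositive unless $i$ belongs to
$$A=\{i:d_i<64t_i^k\}.$$
Since the execution is good and failed, $z'$ is not a witness. Only the middle condition in (3.3) can be violated, so $2\sum_{i\in A}\pi_i>1/(64\Lambda)$. For $i\in A$ we have $t_i^k>(\varepsilon+\Delta_i)/(512(1+\rho))$. Hence
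$$\Psi(t^k)\le2^{16}\Lambda\sum_{i\in A}\psi_i(t_i^k)=O(\Lambda H).$$
Finally, $t_i^{k+1}\ge t_i^k/4$ gives $\Psi(t^{k+1})\le16\Psi(t^k)=O(\Lambda H)$.

Induction on $k$ now yields $\Psi(t^k)=O(m+\Lambda H)$. □

The following consequence concerns the noiseless problem of [2, 6].

**Corollary 5.3.** *Let $f_1,\dots,f_m$ be convex, with exact values and subgradients of dual norm at most $L$. Let $x^*$ minimize $\max_if_i$ on $\mathcal C$, and put $\Delta_i=\max_jf_j(x^*)-f_i(x^*)$. Then an $\varepsilon$-minimizer can be found with probability at least $1-\delta$ and an expected number of calls*
$$\tilde O\Big(m+\sum_{i=1}^m\Big(\frac{LD}{\varepsilon+\Delta_i}\Big)^{2/3}+\frac{L^2D^2}{\varepsilon^2}\Big).$$

*Proof.* Compute $c=\max_if_i(x^0)$. Minimize $L\tau$ over $(x,\tau)\in\mathcal C\times[-D,D]$ subject to $f_i(x)-c-L\tau\le0$, using the norm $(\|x\|^2+\tau^2)^{1/2}$ and the function $h(x)+\tau^2/2$. This problem has slacks $\Delta_i$ and $\rho\le1$, and its constants are $\sqrt2L$ and $\sqrt2D$. Apply Theorem 5.2 with accuracy $\varepsilon/2$. □

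For example, suppose that for each $t\ge\varepsilon$ at most $O(m(t/(LD))^{2/3})$ gaps are below $t$. Summing over dyadic ranges gives the bound $\tilde O(m+L^2D^2/\varepsilon^2)$. The $\varepsilon^{-2/3}$ passes over the functions that are needed in the worst case then reduce to polylogarithmically many.

## 6 Lower bounds

Here $\mathcal C$ is a Euclidean ball of radius $D$ centered at $x^0=0$, in arbitrary dimension. An algorithm *solves* a class if it returns an $\varepsilon$-solution with probability at least $3/4$ on each of its problems. We use two published results, in which $c>0$ is an absolute constant.

- Without constraints, solving all problems that satisfy (B.1) requires $cL^2D^2/\varepsilon^2$ calls when $\varepsilon\le cLD$ [13].
- Let $\theta\le cLD$. A randomized algorithm that uses exact first-order queries and finds a $\theta$-minimizer of the maximum of any $N$ convex $L$-Lipschitz functions, with probability at least $3/4$, requires $cN(LD/\theta)^{2/3}$ queries in the worst case [6, Theorem 3].

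**Theorem 6.1.** *Let $\varepsilon/(LD)$ be at most a sufficiently small absolute constant.*

*(i) Let $B_i=B$ for all $i$ and $0\le\mathcal V\le mB^2$. Assume that $B\le LD$, or that $p=2$ and $\mathcal V=mB^2$. Any algorithm that solves the class of Theorem 4.2 makes, on some problem in the class, an expected number of calls*
$$\tilde\Omega\Big(\frac{\mathcal V}{\varepsilon^2}+m\Big(\frac B\varepsilon\Big)^\nu+m\Big(\frac{LD}\varepsilon\Big)^{2/3}+\frac{L^2D^2}{\varepsilon^2}\Big).$$

*(ii) Suppose that an algorithm solves all feasible problems satisfying Assumption 2 with $p=2$ and $B_i=\sigma_i$. For any $\Delta_1,\dots,\Delta_m\ge0$, there is such a problem, with $\rho=0$ and an optimal solution satisfying $g_i(x^*)\le-\Delta_i$ for all $i$, on which its expected number of calls is*
$$\tilde\Omega\Big(m+\sum_i\psi_i(\varepsilon+\Delta_i)+\frac{L^2D^2}{\varepsilon^2}\Big).$$

*Proof.* It suffices to treat each term separately. For (i), put $\Delta_i=0$ and $\sigma_i^2=\mathcal V/m$. The term $L^2D^2/\varepsilon^2$ follows from [13] by adding the constant constraints $g_i\equiv-\Delta_i$.

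In Steps 1 and 2, $\mathcal C=[-D,D]$. We write $N_k$ for the number of calls to constraint $k$, and $\mathbb E_0$ for expectation under the base problem.

*Step 1: the term $m$ and the variance term.* This is a standard testing argument; compare [1]. The base problem has $f(x)=L[-x]_+$ and
$$G_i=Lx-\Delta_i+\zeta_i,\qquad\mathbb E\zeta_i=0.$$
The point $x^*=0$ is optimal, $\rho=0$, and every $\varepsilon$-solution has $Lx\ge-\varepsilon$. Alternative $k$ changes the mean of $\zeta_k$ to $3\varepsilon+\Delta_k$. It is feasible, and all its $\varepsilon$-solutions have $Lx\le-2\varepsilon$. So the two output laws are at total variation distance at least $1/2$.

If the $\zeta_i$ are deterministic, the two runs coincide until constraint $k$ is called. Hence $\mathbb E_0N_k\ge1/2$ for every $k$, which gives $\Omega(m)$.

Now let $\zeta_i$ take the values $\pm\sigma_i/2$. This respects the noise bounds in both (i) and (ii). Put $a_k=2(3\varepsilon+\Delta_k)/\sigma_k$. If $a_k\le1/2$, then alternative $k$ exists, and one call to constraint $k$ has Kullback–Leibler divergence $-\frac12\log(1-a_k^2)\le a_k^2$. The chain rule and Pinsker's inequality give $a_k^2\,\mathbb E_0N_k\ge1/2$. Each remaining index has $\sigma_k^2/(\varepsilon+\Delta_k)^2=O(1)$ and is covered by $\Omega(m)$. We obtain $\Omega(\sum_i\sigma_i^2/(\varepsilon+\Delta_i)^2)$.

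*Step 2: the moment term in (i).* Step 1 covers this term if $B<8\varepsilon$, or if $p=2$ and $\mathcal V=mB^2$. So let $8\varepsilon\le B\le LD$ and put $\chi=(8\varepsilon/B)^\nu$.

The base problem has $f(x)=-Lx$ and $G_i\equiv0$. Its $\varepsilon$-solutions satisfy $x\ge D/2$. Alternative $k$ has $G_k=\zeta[x]_+/D$, where $\zeta=4\varepsilon/\chi$ with probability $\chi$ and $\zeta=0$ otherwise. Since $\|\zeta\|_{L^p}=B/2$, Assumption 2 holds. The optimal solution of this alternative is $0$, where all variances vanish, and its $\varepsilon$-solutions satisfy $x\le D/4$.

Couple the two runs until a nonzero $\zeta$ is drawn. They separate with probability at most $\chi\,\mathbb E_0N_k$. Hence $\mathbb E_0N_k\ge1/(2\chi)$, and summing over $k$ gives $\Omega(m(B/\varepsilon)^\nu)$.

*Step 3: the term with exponent $2/3$.* Consider the noiseless problems with $f=0$ that have a point satisfying $g_i\le-\Delta_i$ for all $i$. Let $Q$ bound the algorithm's expected number of calls on them. When stopped after $4Q$ calls, it still succeeds on each with probability at least $1/2$.

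Fix $\theta\ge\varepsilon$ and let $I=\{i:\varepsilon+\Delta_i\le\theta\}$ be nonempty. Given convex $L$-Lipschitz functions $f_i$, $i\in I$, and a level $v$, define
$$g_i=f_i-v-\theta\quad(i\in I),\qquad g_i\equiv-\Delta_i\quad(i\notin I).$$
If $v\ge\min_x\max_{i\in I}f_i(x)$, this is one of the problems just described. The truncated algorithm then finds, with probability at least $1/2$, a point with $\max_{i\in I}f_i\le v+2\theta$. At any level, this inequality can be verified with $|I|$ queries.

The minimum lies within $LD$ of $\max_{i\in I}f_i(0)$. Bisection on $v$, with repeated trials at each level, therefore finds a $3\theta$-minimizer with probability at least $3/4$ in $\tilde O(Q+m)$ queries. By [6],
$$Q+m=\tilde\Omega\big(|I|(LD/\theta)^{2/3}\big)$$
when $3\theta\le cLD$, and this bound is trivial otherwise.

Now sum over the logarithmically many values $\theta=2^k\varepsilon\le2LD$. Indices with $\varepsilon+\Delta_i>LD$ contribute at most $m$ in total. This gives $Q+m=\tilde\Omega(\sum_i(LD/(\varepsilon+\Delta_i))^{2/3})$. Together with the bound $\Omega(m)$ from Step 1, it completes the proof. □

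Step 2 also explains the role of the variance at the solution in [19], where the Lipschitz modulus of the sample functions is only assumed square integrable. Take $p=2$ and $B=LD$. Then $\Omega(mL^2D^2/\varepsilon^2)$ calls can be necessary in that model even if all variances vanish at the solution. Some further control of the noise is therefore needed before a small variance at $x^*$ can help. Theorem 4.2 shows that any moment of order $p>2$ provides it.

## 7 Conclusion

We have determined, up to logarithmic factors, the dimension-free oracle complexity of Lipschitz convex programs with many expectation constraints at every level of value noise. It is the sum of the noiseless complexity and the cost of estimating each constraint at a single point. The same method also exploits a small variance at the solution or, under uniform variance bounds, large slacks.

Some questions remain. We have not optimized the constants or the logarithmic factors, and we report no numerical experiments. We do not know whether the refinements in Theorems 4.2 and 5.2 can be obtained simultaneously. Finally, although our penalized steps update only the sampled constraints, our analysis does not cover the moving-average rule (5.4) of [19] itself.

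## References

[1] V. D. Abronin, A. V. Gasnikov, and D. M. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In *Adv. in Neural Inf. Process. Syst.*, 2021.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

[4] A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. In *Adv. in Neural Inf. Process. Syst.*, 2017.

[5] D. Boob, Q. Deng, and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*, 197:215–279, 2023.

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *Conference on Learning Theory*, 2021. arXiv:2105.01778.

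[7] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *Symposium on Discrete Algorithms*, 2024.

[8] A. Cotter, M. Gupta, and J. Pfeifer. A light touch for heavily constrained SGD. In *Conference on Learning Theory*, 2016.

[9] E. Gladin, A. Popova, and G. Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.

[10] N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *Adv. in Neural Inf. Process. Syst.*, 2022.

[11] G. Lan and Z. Zhou. Algorithms for stochastic optimization with expectation constraints. arXiv:1604.03887, 2016.

[12] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4):1574–1609, 2009.

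[13] A. S. Nemirovski and D. B. Yudin. *Problem complexity and method efficiency in optimization*. Wiley, 1983.

[14] Q. Nguyen, N. A. Mehta, and C. Guzmán. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.

[15] R. Polyak. Modified barrier functions (theory and methods). *Math. Program.*, 54:177–222, 1992.

[16] S. Shalev-Shwartz and Y. Wexler. Minimizing the maximal loss: How and why. In *International Conference on Machine Learning*, 2016.

[17] T. Soma, K. Gatmiry, and S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

[18] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B*, 86(1):1–27, 2024.

[19] X. Xiao. Penalized stochastic gradient methods for stochastic convex optimization with expectation constraints. Preprint, September 2019.

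[20] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. In *Adv. in Neural Inf. Process. Syst.*, 2017.

[21] L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. In *Adv. in Neural Inf. Process. Syst.*, 2023.

[22] S. Zheng, B. Waggoner, Y. Liu, and Y. Chen. Active information acquisition for linear optimization. arXiv:1709.10061, 2017.
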